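# MONTE CARLO FOR LARGE CREDIT PORTFOLIOS WITHOUT READING THE WHOLE CORRELATION MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability of at least one default among $n$ obligors with a Gaussian copula. We show that it can be estimated to relative error $\varepsilon$ from $\sqrt n$ rows of the correlation matrix and with $n^{3/2}$ operations of exact real arithmetic, up to fixed powers of $\log n$ and $1/\varepsilon$. These bounds hold for every correlation matrix and all default probabilities, however small. The number of rows is optimal up to those factors, whereas simulating a single copy of the latent vector can require order $n$ rows. The main ingredient is a rigorous version of the Poisson clumping heuristic, valid after a small perturbation of the model and adaptive conditioning on few obligors. As a consequence, we determine the worst-case order of the cost of computing high excursion probabilities of Hölder continuous Gaussian fields to a fixed relative error.

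## 1 INTRODUCTION

### 1.1 Default probabilities under an arbitrary Gaussian copula

Take $n$ obligors and a centered Gaussian vector $X=(X_1,\dots,X_n)$ with unit variances and correlation matrix $\Sigma$. Obligor $k$ defaults when $X_k>u_k$. Let $Y_k$ be the indicator of this event and $p_k=\bar\Phi(u_k)$ its probability, where $\bar\Phi=1-\Phi$. Our target is

$$w=P\Big(\sum_kY_k>0\Big).$$

Given at least one default, the expected number of defaults is $\sum_kp_k/w$, and the expected loss with exposures $l_k$ is $\sum_kl_kp_k/w$. A relative approximation of $w$ therefore gives both.

Blanchet, Liu, and Yang (2010) sought algorithms for these quantities that remain efficient when $n$ is large, $w$ is small and correlations are high. They assumed that $X$ is embedded in a fixed Hölder continuous random field with a finite expansion. We ask what the problem costs when nothing is assumed about $\Sigma$.

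Our main result, Theorem 9, is that it costs much less than reading $\Sigma$. A randomized algorithm achieves relative error $\varepsilon$ with $\tilde O(\sqrt n)$ rows of $\Sigma$ and $\tilde O(n^{3/2})$ real arithmetic operations. Here $\tilde O$ hides fixed powers of $\log n$ and $1/\varepsilon$, and nothing that depends on $\Sigma$ or the thresholds. Every algorithm needs order $\sqrt n$ rows in the worst case (Example 10). For $\beta$-Hölder fields on $[0,1]^d$ with variance bounded away from zero, we deduce that the worst-case cost at level $u$ and fixed accuracy is $\Theta(u^{2d/\beta})$ (Corollary 12).

The hidden powers are large, and we make no claim about practical performance. We also leave open whether an algorithm that reads individual entries can improve on $n^{3/2}$.

Importance sampling for unions of events was developed by Karp, Luby, and Madras (1989), among others. Adler, Blanchet, and Liu (2012) applied it to Gaussian vectors and obtained a cost polynomial in $u$ for Hölder fields. Li and Liu (2015) obtained constant cost under regularly varying local expansions. For general $\Sigma$, Owen, Maximov, and Chertkov (2019) bound the relative variance by a multiple of $n$. To our knowledge, all earlier methods with a guarantee for general $\Sigma$ read and factor the whole matrix in the worst case. This takes $O(n^3)$ operations, or $O(n^{2.38})$ with fast matrix multiplication.

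Low-rank approximations of $\Sigma$ can be found from few entries (Musco and Woodruff 2017), but they do not determine $w$. Matching independent obligors into identical pairs changes $\Sigma$ by only 1 in operator norm, yet it nearly halves a small $w$. We use a low-rank step and then estimate the effect of the remaining dependence without locating it.

Several ideas are borrowed. Early stopping of trials comes from Karp, Luby, and Madras (1989). Poisson clumping is the heuristic of Aldous (1989). Its usual justification (Arratia, Goldstein, and Gordon 1989) needs local dependence conditions that are unavailable here. We replace them with the entropy argument for conditioning of Montanari (2008) and Raghavendra and Tan (2012). That argument controls typical events only. Our core lemma extends its conclusion to rare events by convexity.

Section 2 fixes the computational model and reduces the problem. Section 3 contains the algorithms and their analysis. Section 4 gives the lower bounds and the application to continuous fields.

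## 2 PROBLEM SETTING AND PRELIMINARIES

Let $n\ge3$, and let $\varepsilon$ be smaller than a suitable absolute constant. Call a positive number *moderate* if it is at most $C(\varepsilon^{-1}\log n)^C$ for an absolute constant $C$. Then $\tilde O(y)$ means at most a moderate multiple of $y$. Put $p_*=\max_kp_k$, so that $p_*\le w$. Section 3 works under two conditions, which Section 2.3 shows to be no restriction.

1. The eigenvalues of $\Sigma$ are at least $\sigma^2$, where $1/\sigma$ is a known moderate number.
2. $\log(1/p_*)$ is moderate.

### 2.1 Performance measure

An algorithm is given the thresholds and may request rows of $\Sigma$. Each of the following counts as one operation: reading an entry, an arithmetic operation or comparison of real numbers, an evaluation of $\exp$, $\log$, $\Phi$ or $\Phi^{-1}$, and a uniform random draw.

**Definition 1.** *An estimator $\hat w$ is $(\varepsilon,\delta)$-accurate if $P(|\hat w-w|\le\varepsilon w)\ge1-\delta$.*

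Our algorithms form auxiliary estimates by averaging. Standard exponential bounds make each of them fail with probability at most $e^{-\kappa}$, at a cost factor polynomial in $\kappa$. We take $\kappa=C\varepsilon^{-1}\log n$ with $C$ large. Then $e^{-\kappa}$ is below every fixed power of $\varepsilon/n$ that we need, and we call such probabilities *negligible*.

### 2.2 Existing results

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and $\varphi$ the standard normal density.

**(F1)** If $\gamma(K)\ge\Phi(h)$, then $\gamma(\operatorname{dist}(x,K)>t)\le\bar\Phi(h+t)$ (Borell 1975). Sets at distance at least $t$ satisfy $\gamma(K)\gamma(K')\le e^{-t^2/4}$ (Maurey 1991).

**(F2)** Let $\xi$ be Gaussian with at most $n$ coordinates, each of variance at least $\sigma^2$. For every vector $v$ and every $t\ge0$,

$$P(\xi_j\le v_j+t\ \forall j)-P(\xi_j\le v_j\ \forall j)\le\nu t,\qquad \nu=(\sqrt{2\log n}+2)/\sigma .$$

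This is Nazarov's inequality; see Chernozhukov, Chetverikov, and Kato (2017).

**(F3)** Let $B$ be convex with $\gamma(B)>0$, let $x\sim\gamma$, and put $\bar x=E(x\mid B)$. Then $E(\psi(x-\bar x)\mid B)\le E\psi(x)$ for every convex $\psi$ (Hargé 2004). In particular, given $B$, a linear form of norm at most 1 is sub-Gaussian with parameter 1 and has variance at most 1. Also $|\bar x|^2\le2\log(1/\gamma(B))$, by Jensen's inequality for $e^{\langle\bar x,x\rangle}$.

**(F4)** If $\psi$ is convex, then $t\mapsto\Phi^{-1}(\gamma(\psi\le t))$ is concave (Ehrhard 1983).

**(F5)** Suppose a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\rho$, has mean $\mu\,\mathrm{Id}$. Then it dominates $(\mu/2)\mathrm{Id}$ with probability at least $1-ne^{-\mu/(8\rho)}$ (Tropp 2012).

### 2.3 Reduction to Conditions 1 and 2

The first lemma uses a monotonicity argument found in Chernozhukov, Chetverikov, and Kato (2015).

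**Lemma 1.** *Lowering all thresholds by $t\ge0$ multiplies $w$ by at most $\exp\{t(1+\max_ku_k^+)\}$.*

*Proof of Lemma 1.* Let $h_k(y)$ be the probability, given $X_k=y$, that $k$ is the first maximizer of $X_j-u_j$. It is nondecreasing in $y$ because $\Sigma_{jk}\le1$. Hence

$$\int_{u_k-t}^\infty h_k\varphi\le\frac{\bar\Phi(u_k-t)}{\bar\Phi(u_k)}\int_{u_k}^\infty h_k\varphi .$$

Sum over $k$ and use $\varphi(y)/\bar\Phi(y)\le1+y^+$. □

The next proof rescales high thresholds in the manner of Hüsler and Reiss (1989).

**Lemma 2.** *Every portfolio can be replaced by one of the same size that satisfies Conditions 1 and 2 and whose default probability is a known multiple of $(1+O(\varepsilon))w$. The new thresholds take $O(n)$ operations to compute. Each new row is computed from the corresponding old row in $O(n)$ operations.*

*Proof of Lemma 2.* Put $L=\log(n/\varepsilon)$, $a=L/\varepsilon$, $U=a^3$ and $u=\min_ku_k$. Cap all thresholds at $((u^+)^2+2L)^{1/2}$. This increases $w$ by at most $ne^{-L}\bar\Phi(u)\le\varepsilon w$.

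*Step 1: lowering the level.* Suppose that $u>U$. Write $u_k=u+x_k/u$, where $0\le x_k\le L$, and let $\Gamma_{jk}=u^2(1-\Sigma_{jk})$. Define

$$\Sigma'_{jk}=\exp(-\Gamma_{jk}/U^2),\qquad u'_k=U+x_k/U .$$

By the Schur product theorem, $\Sigma'$ is a correlation matrix. We claim that

$$Uw'/\varphi(U)=(1+O(\varepsilon))\,uw/\varphi(u).\tag{1}$$

The calculations below apply to both portfolios. For the second, replace $u$ by $U$ and $\Gamma$ by $\Gamma'=U^2(1-\Sigma')$.

Let $W_k=u(X_k-u_k)$, $W^*=\max_kW_k$ and $\tilde w=1-E\exp(-\sum_ke^{aW_k})$. With $\mathcal E$ an independent standard exponential variable,

$$(1-\varepsilon)P(W^*>\varepsilon)\le\tilde w\le E\min(1,ne^{aW^*})=P\big(W^*>-(\log n+\mathcal E)/a\big).$$

Lemma 1 therefore gives $\tilde w=(1+O(\varepsilon))w$. Telescoping the product in $\tilde w$ gives

$$\frac{u\tilde w}{\varphi(u)}=\sum_k\int\big(1-e^{-e^{av}}\big)\,e^{-y-y^2/(2u^2)}F_k(v)\,dv,\tag{2}$$

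where $y=x_k+v$ and $F_k(v)=E\big(\exp(-\sum_{j<k}e^{aW_j})\mid W_k=v\big)$.

The left side of (2) is at least $1/4$. The range $|v|>L$ contributes $O(\varepsilon)$, and $y^2/U^2=O(\varepsilon)$ on the remaining range. The factor multiplying $F_k$ has integral at most 2. So (1) follows once we show that $|F_k-F_k'|\le O(\varepsilon)F_k+O(\varepsilon/n)$ for $|v|\le L$.

Given $W_k=v$, the variables $W_j$ have means and covariances

$$y-x_j-\Gamma_{jk}(1+y/u^2)\qquad\text{and}\qquad\Gamma_{ik}+\Gamma_{jk}-\Gamma_{ij}-\Gamma_{ik}\Gamma_{jk}/u^2 .$$

If $\Gamma_{jk}\ge200L$, then $\Gamma'_{jk}\ge100L$, and $P(W_j>-L\mid W_k=v)\le e^{-20L}$ in both portfolios. Dropping all such $j$ changes $F_k$ and $F_k'$ by at most $\varepsilon/n$.

Among the remaining indices, $\Gamma_{ij}\le800L$ by the triangle inequality for $\sqrt\Gamma$. Their means and covariances in the two portfolios thus differ by $O(L^2/U^2)$. Interpolate these linearly, and let $Z$ be the remaining sum of the $e^{aW_j}$. By Gaussian integration by parts, the derivative of $Ee^{-Z}$ along the interpolation is at most

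$$O(a^2L^2/U^2)\,E\big((Z+Z^2)e^{-Z}\big)\le O(a^2L^4/U^2)\,\big(Ee^{-Z}+\varepsilon/n\big)$$

in absolute value, where we split at $Z=2L$. Since $a^2L^4/U^2=\varepsilon^4$, integration proves the required bound and hence (1).

*Step 2: adding noise.* All thresholds are now at most $2U$. Add $\sigma_0\xi$ to $X$, where $\xi\sim\gamma$ is independent and $\sigma_0=\varepsilon/(UL)$. Put $t=\sigma_0\max_k|\xi_k|$. By Lemma 1, $w$ is multiplied by a factor between $Ee^{-t(1+2U+t)}$ and $Ee^{t(1+2U)}$. Both are $1+O(\varepsilon)$. Rescaling to unit variances gives Conditions 1 and 2. □

## 3 EFFICIENT SIMULATION FROM FEW ROWS

### 3.1 Conditional portfolios

Let $V$ be a set of $\tilde O(\sqrt n)$ obligors whose values have been simulated. Let $I$ be an ordered set of other obligors, and put $R=\operatorname{Cov}(X_I\mid X_V)$. We call $I$, with its conditional law, a *conditional portfolio of width $\lambda$* if

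$$\|R\|\le\lambda,\qquad|I|\le\lambda\sqrt n,\qquad1\le\lambda=\tilde O(\sqrt n).$$

Write $X_j-E(X_j\mid X_V)=\langle b_j,x\rangle$ with $x\sim\gamma$. Then $|b_j|\le1$ and

$$\sum_{j\in I}\langle b_j,y\rangle^2\le\lambda|y|^2\quad\text{for all }y.\tag{3}$$

Deleting obligors or conditioning on more of them preserves (3). By Condition 1, all conditional covariance matrices have eigenvalues at least $\sigma^2$, so (F2) applies to them.

Put $M=\lceil\sqrt n\rceil$. The following is a standard property of uniform sampling; compare Cohen et al. (2015).

**Lemma 3.** *Order the obligors uniformly at random, and let $M<m\le n$. With probability at least $1-n^{-9}$, obligors $M+1,\dots,m$ given the first $M$ form a conditional portfolio of width $\lambda=160(m/M)\log n$.*

*Proof of Lemma 3.* We may assume that $\lambda\le m$. Let $\Sigma$ be the Gram matrix of unit vectors $a_k$. Condition on the set of the first $m$ obligors, and let $Q=\sum a_ka_k^T$ over this set. The set of the first $M$ can be coupled to contain $M$ independent uniform draws $k_1,\dots,k_M$ from it. The matrices

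$$(Q+\lambda\,\mathrm{Id})^{-1/2}\Big(a_{k_i}a_{k_i}^T+\frac\lambda m\mathrm{Id}\Big)(Q+\lambda\,\mathrm{Id})^{-1/2}$$

have mean $\mathrm{Id}/m$ and norm at most $2/\lambda$. By (F5), with the stated probability, every $y$ orthogonal to the $a_{k_i}$ satisfies

$$\frac{M\lambda}{m}|y|^2\ge\frac M{2m}\big(y^TQy+\lambda|y|^2\big).$$

Thus $y^TQy\le\lambda|y|^2$. The claim follows because $R$ is the Gram matrix of the projections of the $a_k$ onto the orthogonal complement of the first $M$. □

**Costs.** A *unit* of cost is one row and $\tilde O(n)$ operations. We store the rows of the simulated obligors and a Cholesky factor of their covariance matrix. Finding the conditional law of one more obligor and simulating it then costs one unit. Computing the conditional means of all of $I$ costs $\lambda$ units.

Computing $R$, or even its diagonal, would be too expensive. However, $\Sigma_{IV}\Sigma_{VV}^{-1}X_V$ has covariance $\Sigma_{II}-R$. Simulate a moderate number of independent copies of this vector, at a cost of $\tilde O(\lambda)$ units. Define the *sketch* $\hat R$ as $\Sigma_{II}$ minus their empirical second moment matrix. An entry of $\hat R$ takes $\tilde O(1)$ operations, given the entry of $\Sigma$. Except with negligible probability, all entries are within any prescribed inverse moderate distance of those of $R$.

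**Neighbors.** Given $\theta\in(0,1/2]$ with $1/\theta$ moderate, define the moderate integer

$$A=A(\theta)=\big\lceil32(\nu/\theta)^2\log(2n/(\theta p_*))\big\rceil .$$

Take a sketch of accuracy $\min\{1/(4A),\sigma^2/(100\log n)\}$. Call $j\ne k$ *neighbors* if $|\hat R_{jk}|>3/(4A)$. Non-neighbors have $|R_{jk}|\le1/A$. By (3), an obligor has at most $s=4A^2\lambda$ neighbors, and they can be listed for one unit.

Let $q_k$ be the conditional default probability of $k$. Let $\hat q_k$ be its value when $\hat R_{kk}$ replaces $R_{kk}$. Then

$$q_k\le2\hat q_k+1/n\le4q_k+3/n.\tag{4}$$

Indeed, each of $q_k,\hat q_k$ is at most twice the other plus $1/n$. This is clear if its standardized threshold is negative or exceeds $\sqrt{2\log n}$. Otherwise it follows from $\varphi(y)/\bar\Phi(y)\le1+y^+$.

Until the end of Section 3.2, $P$ and $E$ refer to the conditional portfolio. Let $G$ be its probability of no default. Let $\alpha$ be the largest size of a set of defaulted obligors, no two of which are neighbors.

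**Lemma 4.** *If $G\ge\theta$, then $P(\alpha\ge A)\le p_*/n$. Consequently $E\alpha\le A$ and $\sum_kq_k\le(s+1)A$. The same holds for any subset of $I$ in place of $I$.*

*Proof of Lemma 4.* Put $t=\theta/(2\nu)$. Let $K$ be the set of $x$ at which every obligor is at least $t$ below its threshold. By (F2), $\gamma(K)\ge\theta/2$.

Suppose that $A$ mutual non-neighbors default at $x$, and let $b$ be the sum of their vectors $b_j$. Then $|b|^2\le2A$, and $\langle b,x-y\rangle\ge At$ for all $y\in K$. Hence $\operatorname{dist}(x,K)\ge t\sqrt{A/2}$. By (F1),

$$P(\alpha\ge A)\le(2/\theta)e^{-t^2A/8}\le p_*/n.$$

The other claims follow because $\alpha\le n$ and the number of defaults is at most $(s+1)\alpha$. □

### 3.2 Poisson clumping

We now approximate $G$ to additive error $O(\theta)$ with $\tilde O(\lambda)$ units. Label $I$ by $1,2,\dots$ in its order, and set

$$\vartheta=\frac{\theta}{A+1},\qquad\zeta=\frac{\vartheta}{4\nu},\qquad\bar q=(s+1)A+1,\qquad c_k=\theta\Big(\frac{q_k}{\bar q}+\frac1n\Big).$$

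For $S\subset\{1,\dots,k-1\}$, write $\bar S=S\cup\{k\}$ and define the convex set

$$B(k,S)=\{x:\ Y_k=1\text{ and }Y_j=0\text{ for all }j\in S\}.$$

Call $(k,S)$ *light* if $P(B(k,S))\le2c_k$. Call it *closed* if $\bar x=E(x\mid B(k,S))$ satisfies $\langle b_j,\bar x\rangle\le2\zeta$ for every $j<k$ outside $S$. Thus a closed event barely raises the mean of any earlier obligor outside $S$.

**Lemma 5.** *Given $k$, a randomized procedure costing $\tilde O(\lambda)$ units returns a set $S_k\subset\{1,\dots,k-1\}$ of size $\tilde O(\lambda)$ that contains all earlier neighbors of $k$. Except with negligible probability, $(k,S_k)$ is light or closed.*

*Proof of Lemma 5.* Start with $S$ equal to the set of earlier neighbors, and repeat the following step.

Simulate $X_{\bar S}$ given $Y_k=1$ independently $\tilde O(\lambda)$ times. After one factorization, each copy costs one unit. Since $c_k/q_k\ge\theta/\bar q$, Chernoff's bound lets us reach one of two conclusions. Either the pair is light, and we stop. Or $P(B(k,S))\ge c_k$, and we hold any prescribed moderate number of samples conditioned on $B(k,S)$.

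In the second case, average these samples and regress all obligors on the average. By (F3), this estimates every $\langle b_j,\bar x\rangle$ to within $\zeta/8$. Stop if the estimates are at most $\zeta$ for all $j<k$ outside $S$, since the pair is then closed. Otherwise add to $S$ every $j<k$ whose estimate exceeds $\zeta/2$.

Put $H=\log(n/\theta)$. At each enlargement $P(B(k,S))\ge\theta/n$, so $|\bar x|^2\le2H$. By (3), only $O(\lambda H/\zeta^2)$ obligors are added.

Suppose two consecutive steps, with events $B\supset B'$, both enlarge $S$. Then some $\langle b_j,x\rangle$ has mean at most $5\zeta/8$ on $B$ and at least $7\zeta/8$ on $B'$. Its variance on $B$ is at most 1. Writing $P(B'\mid B)=1-d$, the Cauchy–Schwarz inequality gives $\zeta/4\le\sqrt{d/(1-d)}$, so $d\ge\zeta^2/17$. There are therefore $O(H/\zeta^2)$ steps. We halt the procedure if these size or step bounds would be exceeded, which has negligible probability. □

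Let $J$ be the first defaulted obligor, with $J=\infty$ if there is none. Put $G_k=P(J>k)$ and

$$\Delta(k,S)=P(J\in\bar S)+E\big|P(J\ge k\mid X_{\bar S})-P(J\ge k)\big|.$$

This measures the influence of typical values of $X_{\bar S}$. The core lemma shows that it also controls the rare event $B(k,S)$.

**Lemma 6.** *There is $\Delta_0\in(0,1)$, with $1/\Delta_0$ moderate, for which the following holds. If $(k,S)$ is closed and not light, $G_{k-1}\ge\theta$ and $\Delta(k,S)\le\Delta_0$, then*

$$\big|P(J=k)-G_{k-1}P(B(k,S))\big|\le\vartheta P(B(k,S)).$$

*Proof of Lemma 6.* Write $B=B(k,S)$, $G'=G_{k-1}$ and $\tau=\sqrt{\Delta_0}$, and require $\tau\le\theta/10$. Let $\Pi$ be the projection onto the span of $\{b_j:j\in\bar S\}$. Let $g(x)$ be the probability, given $\Pi x$, of no default in $F=\{1,\dots,k-1\}\setminus S$. This function is positive, continuous and, by Prékopa's theorem, log-concave. Since $P(J=k)=E(g;B)$, we must show that $|E(g\mid B)-G'|\le\vartheta$.

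The event of no default in $F$ lies between $\{J\ge k\}$ and $\{J\ge k\}\cup\{J\in S\}$. Thus $E|g-G'|\le\tau^2$, and

$$\gamma(|g-G'|>\tau)\le\tau.\tag{5}$$

*Lower bound.* The set $K=\{g\ge G'-\tau\}$ is convex and has measure at least $1-\tau$. By (F1), $E\operatorname{dist}(x,K)\le\tau\int_0^\infty e^{-t^2/2}dt\le2\tau$. The distance to $K$ is a convex function, so (F3) gives

$$E(\operatorname{dist}(x-\bar x,K)\mid B)\le2\tau.$$

Let $y$ be the point of $K$ nearest to $x-\bar x$. Since $\Pi\bar x=\bar x$ and the pair is closed,

$$\langle b_j,\Pi x\rangle-\langle b_j,\Pi y\rangle\le2\zeta+\operatorname{dist}(x-\bar x,K),\qquad j\in F.$$

By (F2), $g(x)\ge g(y)-\nu(2\zeta+\operatorname{dist}(x-\bar x,K))$. Therefore

$$E(g\mid B)\ge G'-\vartheta/2-(1+2\nu)\tau.\tag{6}$$

*Upper bound.* We use (F4) as in Paouris and Valettas (2018). The function $\Psi(t)=\Phi^{-1}(\gamma(-\log g\le t))$ is concave. Put $t_1=-\log(G'+2\tau)$ and $t_2=-\log(G'-\tau)$, so that $t_2-t_1\le6\tau/\theta$. By (5), $\Psi(t_1)\le-1$ and $\Psi(t_2)\ge1$. Concavity gives $\Psi(t_1-h(t_2-t_1))\le-2h$ for $h>0$, and hence

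$$\gamma\big(g\ge(G'+2\tau)e^{6h\tau/\theta}\big)\le e^{-2h^2}.$$

Take $h^2=\log(2n/(\theta\vartheta))$. Since $P(B)\ge\theta/n$ and $g\le1$,

$$E(g\mid B)\le(G'+2\tau)e^{6h\tau/\theta}+\vartheta/2.\tag{7}$$

By (6) and (7), $\tau=\theta\vartheta/(100\nu h)$ suffices. □

Define

$$\pi(k,S)=P(S_k=S)\,P(B(k,S)),\qquad\pi_k=\sum_S\pi(k,S),\qquad r=\sum_k\pi_k .$$

Let $k'$ be the first index with $G_{k'}<\theta$, or the last index if there is none. No two obligors $k$ for which $B(k,S_k)$ occurs are neighbors. Lemma 4, applied to $\{1,\dots,k'-1\}$, thus gives

$$\sum_{k\le k'}\pi_k\le A+1,\qquad\sum_{k\le k'}q_k\le\bar q.\tag{8}$$

**Lemma 7.** *Let $D=\sum_{k\le k'}\sum_S\pi(k,S)\Delta(k,S)$. Then $|G-e^{-r}|\le7\theta+2D/\Delta_0$.*

*Proof of Lemma 7.* Let $e_k=P(J=k)-\pi_kG_{k-1}$. This is the average over $S_k$ of the difference in Lemma 6. That difference never exceeds $P(B(k,S_k))$ in absolute value.

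Sum over $k\le k'$ and use (8). Pairs covered by Lemma 6 contribute at most $\theta$. Light pairs contribute at most $4\theta$, and failures of Lemma 5 at most $\theta$. Pairs with $\Delta>\Delta_0$ contribute at most $D/\Delta_0$. Hence

$$\sum_{k\le k'}|e_k|\le6\theta+D/\Delta_0 .$$

Next,

$$G_k-(1-\pi_k)G_{k-1}=-e_k,\qquad(1+\pi_k)G_k-G_{k-1}=-e_k-\pi_kP(J=k).$$

Since $1-\pi_k\le e^{-\pi_k}\le1/(1+\pi_k)$, it follows that

$$|G_k-e^{-\pi_k}G_{k-1}|\le|e_k|+\pi_kP(J=k).$$

Also $P(J=k)\le\Delta(k,S)$ for every $S$. Iterating,

$$\Big|G_{k'}-\exp\Big(-\sum_{k\le k'}\pi_k\Big)\Big|\le6\theta+2D/\Delta_0 .$$

This proves the lemma if $k'$ is the last index. Otherwise $G_{k'}<\theta$, and both $G$ and $e^{-r}$ lie in $[0,7\theta+2D/\Delta_0]$. □

One procedure both samples from $\pi$ and, when repeated, makes $D$ small on average.

**A round.** Compute the conditional means and a sketch. For each $k$, run an independent Poisson number of trials, with mean $q_k$. These numbers are obtained by thinning Poisson variables of mean $2\hat q_k+1/n$, so that $q_k$ is computed only for proposed trials. A trial has three steps.

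1. Simulate $X_k$ given $Y_k=1$.
2. Simulate the earlier neighbors of $k$ in random order, each given the values so far. Abandon the trial at the first default.
3. Construct $S_k$ with fresh randomness and simulate its remaining members. If none defaults, report the *clump* $(k,S_k)$.

The values simulated in a trial are then discarded. The reported clumps form a Poisson process of intensity $\pi$. In particular, a round reports no clump with probability $e^{-r}$.

**Algorithm 1.** Draw $i^*$ uniformly from $\{1,\dots,T\}$.

1. For $i=1,\dots,i^*-1$, run a round. Let $V_i$ be the union of the sets $\bar S$ over its clumps. Simulate $X_{V_i}$ afresh from the current conditional law. If there is a default, return 0. Otherwise move $V_i$ from $I$ to $V$.
2. Run one more round. Return 1 if it reports no clump, and 0 otherwise.

If a fixed budget is exhausted at any point, return 0.

**Theorem 8.** *Assume Conditions 1 and 2, and consider a conditional portfolio of width $\lambda$. For a suitable moderate $T$ and a suitable budget of $\tilde O(\lambda)$ units, Algorithm 1 returns a bit with mean $G+O(\theta)$.*

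*Proof of Theorem 8.* We treat all sketches as accurate, at a negligible error. First ignore the budget, and let the conditioning continue for all $T$ rounds. We may draw one true vector $X$ at the start and view each $X_{V_i}$ as revealed from it. The rounds use separate randomness.

Let $G^{(i)}$ be the conditional probability, before round $i$, of no default in the original set $I$. This is a martingale. Let $r_i$ and $D_i$ be the values of $r$ and $D$ in round $i$. Once a default has been revealed, set $r_i=\infty$, $D_i=0$ and $V_i=\emptyset$. Until then, the first default of the current portfolio is the first default $J$ of the original one.

*Accuracy.* Let $\Delta_i^*$ be the largest $\Delta(k,S)$ over the clumps of round $i$ with $k\le k'$, or 0 if there are none. The number $N$ of these clumps is conditionally Poisson with mean at most $A+1$. Bound the maximum below by the average. The Mecke formula and Jensen's inequality then give, conditionally on the portfolio and sketch of round $i$,

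$$E\Delta_i^*\ge D_i\,E\frac1{1+N}\ge\frac{D_i}{A+2}.$$

Let $h_i$ be the expected decrease in the entropy of $J$ when $X_{V_i}$ is revealed. Every clump has $\bar S\subset V_i$. By the inequalities of Jensen and Pinsker, unconditionally,

$$E\Delta_i^*\le P(J\in V_i)+\sqrt{h_i/2}.$$

The sets $V_i$ are disjoint, so $\sum_iP(J\in V_i)\le1$. Moreover $\sum_ih_i\le\log(n+1)$. Therefore

$$ED_{i^*}\le(A+2)\Big(\frac1T+\sqrt{\frac{\log(n+1)}{2T}}\Big).$$

A moderate $T$ makes this at most $\theta\Delta_0/2$. Lemma 7 now yields

$$E\big|G^{(i^*)}-e^{-r_{i^*}}\big|\le8\theta.\tag{9}$$

So without a budget, the mean of the output is within $8\theta$ of $G$.

*Cost.* Consider a round with $G^{(i)}\ge\theta$. By (4) and Lemma 4, thinning costs $\tilde O(\lambda)$ units on average.

Let $d_k$ be the number of defaulted earlier neighbors of $k$. Given the defaults, Step 2 of a trial simulates at most $(s+1)/(1+d_k)$ obligors on average. Step 3 occurs only if $d_k=0$. The expected cost of the trials and of revealing $V_i$ is thus at most

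$$\tilde O(\lambda)\,E\sum_k\frac{Y_k}{1+d_k}.$$

The defaulted obligors with $1+d_k\le j$ can be colored greedily with $j$ colors so that neighbors differ. There are therefore at most $j\alpha$ of them, and the sum is at most $\alpha(1+\log n)$. By Lemma 4, the round has expected cost $\tilde O(\lambda)$.

By Markov's inequality, we can choose a budget $\tilde O(\lambda)$ that such rounds together exceed with probability at most $\theta$. Outside this event, the budget matters only if $G^{(i)}<\theta$ for some $i\le i^*$. The latter event is determined before the last round. By optional stopping and (9), it contributes at most $9\theta$ to the mean of the unbudgeted output. □

### 3.3 Importance sampling and efficiency analysis

It remains to pass from additive to relative error. From now on, $P$ refers to the full portfolio.

Order the obligors uniformly at random, once, and call the first $M$ the *pivots*. Read their rows and factor their covariance matrix. Sketch the covariance of the other obligors given the pivots, and define neighbors using $A=A(\varepsilon)$. This preparation costs $\tilde O(\sqrt n)$ units.

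Put $m_i=\min(2^iM,n)$ and $\bar p=\sum_kp_k\le nw$. For pivot values $z$, let $g_i(z)$ be the probability, given $z$ alone, of no default among obligors $M+1,\dots,m_i$.

**Algorithm 2.**

1. Draw $k$ with probability $p_k/\bar p$, and simulate $X_k$ given $Y_k=1$.
2. Simulate the pivots preceding $k$ in order, each given the values so far. Return 0 at the first default. If there is none and $k\le M$, return 1.
3. For $i=1,2,\dots$, as long as $m_i<k$:
   - Simulate the remaining neighbors of $k$ in $(M,m_i]$, given the values so far. Return 0 if one defaults.
   - Estimate $g_i(z)$ to within $\varepsilon$ by averaging independent runs of Algorithm 1. Return 0 if the estimate is at most $2\varepsilon$.
4. Apply Algorithm 1, with $\theta=\varepsilon/(A\log n)$, to the unsimulated obligors preceding $k$, given all the values so far. Return its bit.

Values simulated inside a run of Algorithm 1 are discarded when that run ends.

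**Theorem 9.** *There is an absolute constant $C$ with the following property. For every $n\ge3$, every correlation matrix $\Sigma$, all real thresholds and all $\varepsilon,\delta\in(0,1/2)$, an $(\varepsilon,\delta)$-accurate estimator of $w$ can be computed in the model of Section 2.1 from at most*

$$C\sqrt n\,(\varepsilon^{-1}\log n)^C\log(1/\delta)$$

*rows of $\Sigma$, with at most*

$$Cn^{3/2}(\varepsilon^{-1}\log n)^C\log(1/\delta)$$

*operations.*

*Proof of Theorem 9.* It suffices to obtain relative error $O(\varepsilon)$ with probability $3/4$, since we may then rescale $\varepsilon$ and take a median of independent repetitions. By Lemma 2, we may assume Conditions 1 and 2.

*Step 1: few runs reach high levels.* For $k>M$, let $a_0(k)$ be the probability that $k$ defaults and no pivot does. For $i\ge1$ and $k>m_i$, let

$$a_i(k)=P\big(Y_k=1,\ \text{no neighbor of }k\text{ in }(M,m_i]\text{ defaults},\ g_i(z)\ge\varepsilon\big).$$

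A run draws $k$ and passes level $i$ with probability at most $a_i(k)/\bar p$, up to a negligible term. Here level 0 means the pivots.

Averaged over the random order, the probability that one specified position is the only default among $j$ specified positions is at most $w/j$. In particular, $a_0(k)$ has average at most $w/M$.

For $i\ge1$, condition on the identity of the pivots, on an accurate sketch, and on the unordered set $I$ of obligors in positions $(M,m_i]\cup\{k\}$. Position $k$ is occupied by a uniform member of $I$. Defaulted members with no defaulted neighbor in $I$ are mutual non-neighbors, so there are at most $\alpha_I$ of them.

A value $z$ contributes only if some set $I\setminus\{j\}$ has no default with conditional probability at least $\varepsilon$. For such $z$, Lemma 4 and $\alpha_I\le\alpha_{I\setminus\{j\}}+1$ give

$$E(\alpha_I\mid z)\le A\,P(\text{some default}\mid z)+p_* .$$

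Integrate over $z$ and divide by $|I|\ge m_i/2$. This shows that $a_i(k)$ has average at most $2(A+1)w/m_i$.

By Markov's inequality and Lemma 3, the preparation has the following properties with probability at least $0.95$. The sketch is accurate, level $i$ has width $\tilde O(m_i/M)$ for every $i\ge1$, and

$$\sum_{j\le M}\sum_{k>j}P(Y_k=1,\ Y_1=\dots=Y_{j-1}=0)=O(nw\log n),\tag{10}$$

$$\sum_i m_i\sum_{k>m_i}a_i(k)=O(Anw\log n),\tag{11}$$

$$\sum_i\ \sum_{m_i<k\le m_{i+1}}a_i(k)=O(Aw\log n).\tag{12}$$

Fix such a preparation.

*Step 2: bias.* Let $J$ be the first default in the full portfolio. Suppose the tests on $g_i$ were omitted and the final bit were unbiased. The output would then have mean $\sum_kP(J=k)/\bar p=w/\bar p$.

Except with negligible probability, a test rejects only if $g_i(z)\le3\varepsilon$. Any $z$ with this property gives conditional default probability at least $1/2$. Such $z$ therefore have total probability at most $2w$. Given one of them, $J$ lies beyond the first such level with probability at most $3\varepsilon$. The tests thus lower the mean by $O(\varepsilon w/\bar p)$.

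By (12), a run reaches the final call with probability $O(Aw\log n/\bar p)$. By Theorem 8, the error of that call changes the mean by $O(\varepsilon w/\bar p)$. Hence Algorithm 2 returns a bit with mean

$$(1+O(\varepsilon))\,w/\bar p.\tag{13}$$

*Step 3: cost.* Drawing $k$ takes $O(\log n)$ operations. The $j$th pivot is simulated in $O(j)$ operations, by computing the Cholesky row of $k$ one entry at a time. By (10), the pivots take $\tilde O(n^{3/2}w/\bar p)$ operations per run on average, and need no new rows.

After level $i$ is passed, the next level or the final call costs $\tilde O(m_i/M)$ units. This follows from Theorem 8, and from (3) with $y=b_k$, which bounds the number of neighbors to be simulated. By (11), one run costs $\tilde O(\sqrt n\,w/\bar p)$ units on average.

Repeat Algorithm 2 until it has returned 1 exactly $t=\lceil20\varepsilon^{-2}\rceil$ times. If this takes $N$ runs, output $\hat w=\bar p\,t/N$. Chebyshev's inequality for the negative binomial law and (13) give $\hat w=(1+O(\varepsilon))w$ with probability at least $0.95$.

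By Wald's identity, the expected total cost is $\tilde O(\sqrt n)$ units. Halting at twenty times this bound adds at most $0.05$ to the failure probability. □

## 4 EXAMPLES AND LOWER BOUNDS

**Example 10 (order $\sqrt n$ rows are necessary).** *Let $n\ge36$ and $h=\lfloor\sqrt n\rfloor$. An algorithm that is $(1/4,1/4)$-accurate for all portfolios must read at least $h/2$ rows in the worst case.*

Form $h$ blocks of size $h$, and put any remaining obligors in one further block. Let the variables be identical within blocks and independent across blocks. Obtain a second portfolio by choosing one of the $h$ blocks uniformly at random and making its members independent.

For a large common threshold, the ratio of the two default probabilities exceeds $5/3$, because its limit is at least $2h/(h+1)$. No single output is accurate for both. The two runs must therefore differ with probability at least $1/2$. With the same random draws, they agree unless a row in the chosen block is read. If at most $t$ rows are read, this has probability at most $t/h$.

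**Example 11 (simulation needs more rows).** *Let $n\ge4$ be even. An algorithm that reads at most $n/2-2$ rows cannot, for all $\Sigma$, simulate $N(0,\Sigma)$ with total variation error less than $2/3$.*

Match the obligors uniformly at random into independent pairs of identical variables. A true sample reveals the whole matching almost surely. The rows read leave a uniform matching on at least four obligors. So the output displays the correct matching with probability at most $1/3$.

Finally, we return to the continuous problem of Blanchet, Liu, and Yang (2010), without assuming a finite expansion. Fix $d$, $\beta\in(0,1]$ and $c_0\ge2$. Consider the almost surely continuous Gaussian fields $f$ on $[0,1]^d$ that satisfy

$$E(f(s)-f(t))^2\le c_0|s-t|^{2\beta},\qquad|Ef(t)|\le c_0,\qquad c_0^{-1}\le\operatorname{Var}f(t)\le c_0 .$$

The algorithm learns about $f$ by evaluating its mean and covariance functions, at one operation per evaluation.

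**Corollary 12.** *Fix $\varepsilon\le1/4$. As $u\to\infty$, the least worst-case number of operations for an $(\varepsilon,1/4)$-accurate estimator of $P(\sup f>u)$ over this class is $\Theta(u^{2d/\beta})$. For fields of constant variance, $u^{3d/(2\beta)}(\log u)^{O(1)}$ operations suffice.*

*Proof of Corollary 12.* Constants may depend on $d$, $\beta$ and $c_0$. Let $X(t)$ be the standardized field and $u(t)$ the standardized threshold, which has order $u$. The $\beta$-Hölder constant of $u(t)$ is $O(u)$, and it is $O(1)$ when the variance is constant.

Divide the domain into $n$ cubes with side of order $(u\log u)^{-1/\beta}$. In cube $k$, find a point $t_k$ at which $u(t)$ is within $\varepsilon/u$ of its minimum over the cube. A grid search does this with $O((u^2/\varepsilon)^{d/\beta})$ operations in total. For constant variance and large $u$, any point will do. Let $w$ be the default probability of the finite portfolio $X(t_k)$ with thresholds $u_k=u(t_k)$. Then $w\le P(\sup f>u)$.

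In cube $k$, write $X(t)=\rho(t)X(t_k)+Z(t)$, where $Z$ is independent of $X(t_k)$ and $0\le\rho\le1$ for large $u$. Let $Z_k\ge0$ be the supremum of $Z$ over the cube. Dudley's bound and the Borell–TIS inequality (Adler and Taylor 2007) give

$$P(Z_k>y)\le Ce^{-c(yu\log u)^2}.$$

An excursion in the cube implies $X(t_k)^++Z_k>u_k-\varepsilon/u$. If $Z_k\le\varepsilon/u$, then $X(t_k)>u_k-2\varepsilon/u$. By Lemma 1, this happens for some $k$ with probability at most $(1+O(\varepsilon))w$.

For the other case, note that $P(X(t_k)^+>u_k-y)\le2p_ke^{Cuy}$ for $y\ge0$. An excursion in cube $k$ with $Z_k>\varepsilon/u$ thus has probability at most

$$Cp_kE\big(e^{CuZ_k};Z_k>\varepsilon/u\big)\le C'p_ke^{-c'\varepsilon^2\log^2u}=o(w/n).$$

Hence $P(\sup f>u)=(1+O(\varepsilon))w$ for large $u$. Theorem 9 estimates $w$ with $u^{3d/(2\beta)}(\log u)^{O(1)}$ operations. This proves both upper bounds.

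For the lower bound, let $\xi$ be standard normal and compare

$$f(t)=\xi\qquad\text{with}\qquad f(t)=\big(1+(2u^{-2}-|t-t_0|^\beta)^+\big)\xi,$$

where $t_0$ is uniform on $[0,1]^d$. Both fields belong to the class for large $u$. The ratio of their excursion probabilities tends to $e^2$. They can be distinguished only by evaluating at a point of a ball of volume $O(u^{-2d/\beta})$ around $t_0$. The argument of Example 10 then shows that order $u^{2d/\beta}$ evaluations are needed. □
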